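# THE CASE OF THE PHANTOMS THAT DO NOT DISAPPEAR

Claude

*Autonomous unpublished manuscript*

**Keywords**

Gradient estimation, Rare perturbation analysis, Common random numbers, Jackson networks, Damage spreading

**Abstract**

A phantom estimator alters one customer, replays all the others, and follows the difference until the two trajectories merge. We show that this operation has a sharp phase transition in the symmetric Jackson network. There are $n$ FIFO stations of load $\rho<1$. Each customer carries its own route and service times, and continues after a service with probability $q$.

The threshold is given by a growth rate $r(\rho)>1$ that is defined from a single $M/M/1$ queue. If $q\,r(\rho)\le1$, the lifetime of a Swapping or Disappearing Phantom is bounded in probability as $n\to\infty$. If $q\,r(\rho)>1$, then with probability tending to a positive limit the perturbation displaces order $n$ visits within time $O(\log n)$ and persists for a time exponential in $n$. Every positive load is supercritical for long enough routes, and at $\rho=0.8$ a mean of five visits suffices. In this phase, the variance of the Swapping estimator with independent streams stays bounded away from zero on all horizons from order $\log n$ up to an exponential in $n$.

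## 1 Formulation of the problem

Consider a queueing system in which each customer receives decision $k$ with probability $\theta_k$, and suppose that we want the sensitivity of the waiting time to $\theta$. The phantom RPA method [1, 2] obtains it from one trajectory. For each customer $j$ it builds a second system in which $j$ has another service time (a Swapping Phantom) or is removed (a Disappearing Phantom). All other customers keep their data. The estimator averages the differences $\varphi(0)-\varphi(j)$ between the total waiting times of the two systems. The disappearing version is attractive because it needs only the observed customers, and no model of their distributions.

Everything depends on the phantom dying out. In the single queue of Vázquez-Abad [1], it dies with a busy period of a dominating queue. This controls both the differences and the number of phantoms kept in memory. Coupling times play the same role in later estimators [3, 4], which are analysed for a fixed Markov chain. To use the method in networks, we must know what happens to the lifetime when the network grows.

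We answer this question for the symmetric Jackson network, and the answer is a phase transition. The network is stable and has a product form on both sides of the threshold. The transition concerns only pairs of trajectories. When two customers change order at a station, each is displaced by the service time of the other. They then carry these displacements to different stations, where they cause further changes of order.

Changes of order are a classical difficulty of finite perturbation analysis [5], and the guarantees for common random numbers in [6] rest on monotonicity and continuity conditions. Coupling time bounds for networks, such as [7], use events attached to the stations and do not replay customers. Thresholds for the spread of a perturbation under common noise are known in statistical physics as damage spreading [8, 9], and we take the idea of a branching approximation from there. We know of no earlier result of this kind for queueing networks.

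The branching approximation itself is valid only while few customers are displaced. The main work below is to continue for an exponentially long time, although the system is not monotone and the joint law of the two trajectories is unknown.

## 2 The model network

Fix $\rho,q\in(0,1)$ and put $p=1-q$. There are $n$ single-server FIFO stations. Customers arrive in a Poisson process of rate $\Lambda=np\rho$.

Each customer carries a sequence of independent *tickets*. A ticket has a mark $(j,S,\chi)$ with independent components: a uniform station $j$, a service time $S$ with the exponential law $\nu$ of mean 1, and a flag $\chi$ with $P\{\chi=1\}=q$. The customer uses its tickets in order and leaves after the first one with flag 0. The mean route length is $L=1/p$.

This is a Jackson network [10]. In the stationary regime the queue lengths are independent and geometric with parameter $\rho$. The workloads are independent with distribution function $\Phi(w)=1-\rho e^{-(1-\rho)w}$, $w\ge0$.

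**Definition 1** *Start from the stationary regime and add a tagged customer at time 0. Systems 1 and 2 have the same customers with the same tickets, with one of the following exceptions.*

- *Disappearing Phantom: the tagged customer is absent from system 2.*
- *Swapping Phantom: its first service time is $S^1$ in system 1 and $S^2$ in system 2, where $P\{S^1\ne S^2\}>0$.*

*The first service times of the tagged customer are independent of the other data. Their joint law does not depend on $n$, and each has a bounded density with respect to $\nu$.*

Let $a_v^s$ and $d_v^s$ be the arrival and departure times of ticket $v$ in system $s$. They are infinite if the customer is absent. Customers present at time 0 are treated as arriving then, with their residual service times. The *lag* of $v$ is $|a_v^1-a_v^2|$, and $v$ is *displaced* if $(a^1_v,d^1_v)\ne(a^2_v,d^2_v)$.

The *lifetime* $\tau_n$ is the supremum of the finite departure times of displaced tickets, or 0 if there are none. Let $\varphi^s_H$ be the total waiting time in system $s$ of the customers who enter by time $H$, and put $\Delta_H=\varphi_H^1-\varphi_H^2$.

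**Theorem 1** *The growth rate $r(\rho)$ defined in (6) satisfies*

$$\max\left\{1+\frac{\rho}{20},\ \frac1{1+2\rho(1-\rho)}+\frac{\rho}{3-2\rho}\right\}\le r(\rho)\le1+2\rho .\tag{1}$$

*For either phantom, $\tau_n$ converges in law to a variable $\tau_\infty\in[0,\infty]$. The probability $\zeta=P\{\tau_\infty=\infty\}$ is positive if and only if $q\,r(\rho)>1$. In that case there are $c,C>0$ such that:*

*(i) With probability tending to $\zeta$, every interval of length $C$ in $[C\log n,e^{cn}]$ contains arrivals of at least $cn$ tickets with lag at least 1. Moreover, $P\{\tau_n\ge e^{cn}\}\to\zeta$.*

*(ii) For large $n$, $\operatorname{Var}\Delta_H\ge cnH$ whenever $C\log n\le H\le e^{cn}$.*

The critical mean route length is therefore $L_c=r/(r-1)$. By (1),

$$1+\frac1{2\rho}\le L_c\le1+\frac{20}{\rho},\qquad L_c(0.8)<4.1,\qquad\limsup_{\rho\to1}L_c\le2 .$$

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

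## 3 The tree of displacements

We first describe what one displaced customer does at an otherwise undisturbed station.

A *node of type* $\delta\in(0,\infty]$ is built from a stationary $M/M/1$ workload process $W(\cdot)$. Its data are $W(0)\sim\Phi$ and a Poisson process $\Pi$ of rate $\rho$ on $(0,\infty)$, marked with service times and flags. An extra customer, the *owner*, has service time $S\sim\nu$ and its own flag. We compare two queues: the owner arrives at time 0 in the first and at time $\delta$ in the second.

Let $I(u,u')$ be the idle time of $W$ in $[u,u']$. The two departure times of a customer differ by

$$\begin{array}{ll}\delta'=\delta+W(\delta)-W(0)&\text{for the owner},\\ (S-I(0,u))^+&\text{for an arrival at }u<\delta,\\ (S-I(\delta,u))^+-(S-I(0,u))^+&\text{for an arrival at }u>\delta,\end{array}\tag{2}$$

with $\delta'=\infty$ if $\delta=\infty$. The second line is the usual externality of a FIFO customer [11].

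Each customer with a nonzero difference and flag 1 is a *child*. Its type is that difference, and it is born at the earlier of its two departure times. It becomes the owner of a new, independent node.

The root of the *phantom tree* represents the tagged customer. For a Disappearing Phantom it has type $\infty$. For a Swapping Phantom the owner arrives at time 0 in both queues, with service times $S^1$ and $S^2$. We let $\tau_\infty$ be the supremum of the finite departure times of the displaced customers in this tree.

Every node has finitely many children. At any node other than the root, the mean number of children born within time $u$ is at most $2u$, since each queue completes services at rate at most 1. The mean of $\sum e^{-4\,(\text{birth time})}$ over its children is thus at most $1/2$. Hence only finitely many individuals are born in bounded time, and $\tau_\infty=\infty$ exactly when the tree is infinite.

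### 3.1 The growth rate

For finite $\delta$, let $Kg(\delta)$ be the expected sum of $g$ over the nonzero differences in (2). The mean offspring kernel is $qK$. Put

$$h(\delta)=\min(\delta,1),\qquad\beta(\delta)=\rho\int_0^\delta Ee^{-I(0,u)}\,du .$$

Since $S$ is exponential, the arrivals before $\delta$ contribute exactly the measure $\beta(\delta)\nu$ to $K(\delta,\cdot)$. Jensen's inequality and $EI(0,u)=(1-\rho)u$ give

$$\frac{\rho}{2}h(\delta)\le\frac{\rho\delta}{1+(1-\rho)\delta}\le\beta(\delta)\le\rho\delta .\tag{3}$$

Also $\beta(\infty)=\rho/(1-\rho)^2$, the mean number of arrivals in a busy period started by the work $W(0)+S$.

**Lemma 1** *For $0<\delta<\infty$, and with $\mathrm{id}(x)=x$,*

$$E\delta'=\delta,\qquad\operatorname{Var}\delta'\le2\rho\delta,\qquad K\,\mathrm{id}(\delta)=\delta+2\beta(\delta).\tag{4}$$

*The function $K1$ is bounded, and $K1(\delta)\to1$ as $\delta\to0$.*

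**Proof:** The first identity follows from stationarity. The work that arrives in $(0,\delta]$ is independent of $W(0)$ and has mean $\rho\delta$. Therefore

$$\operatorname{Var}\delta'=2E\big[W(0)(W(0)-W(\delta))\big]=2E\Big[W(0)\Big(\int_0^\delta\mathbf 1_{\{W(u)>0\}}du-\rho\delta\Big)\Big]\le2(1-\rho)\delta\,EW(0)=2\rho\delta .$$

The second line of (2) has total mean $\beta(\delta)$. By stationarity, the third has total mean $\beta(\infty)-(\beta(\infty)-\beta(\delta))=\beta(\delta)$. This proves (4).

Apart from the owner, a displaced customer must be delayed by the insertion at 0 or by the insertion at $\delta$. The numbers of customers delayed by these two insertions have the same integrable law. So the number displaced is uniformly integrable in $\delta$, and $K1$ is bounded.

Outside an event of probability $O(\delta)$, nobody arrives in $(0,\delta]$ and the server is either busy throughout or idle throughout. If it is busy, no departure changes. If it is idle, which has probability tending to $1-\rho$, one busy period is displaced, and its mean size is $1/(1-\rho)$. Hence $K1(\delta)\to1$. ∎

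It follows that there are $q'<1$ and $\delta_0>0$ such that

$$qK1(\delta)\le q'\ \text{ for }\delta<\delta_0,\qquad qK1\le q'+Ch .\tag{5}$$

**Proposition 1** *The limit*

$$r(\rho)=\lim_{m\to\infty}(\nu K^mh)^{1/m}\tag{6}$$

*exists and satisfies (1). Furthermore, $K^mh(\delta)\le C(1+\delta)r^m$ for all $m$ and all finite $\delta$.*

**Proof:** We use the minorization argument for nonnegative kernels [12]. Put $b_m=(\rho/2)\nu K^{m-1}h$. By (3), $K(\delta,\cdot)\ge(\rho/2)h(\delta)\nu$, so $b_{m+l}\ge b_mb_l$. Thus the limit exists and $b_m\le r^m$. Since $h\le\mathrm{id}$, (3) and (4) give $r\le1+2\rho$.

For the lower bounds take $f(x)=x/(1+ax)$ with $0<a\le1$, so that $f\le h/a$. By Cauchy–Schwarz and (4),

$$Ef(\delta')\ge\frac{(E\delta')^2}{E[\delta'(1+a\delta')]}\ge\frac{\delta}{1+a\delta+2a\rho}.$$

In the same way $\nu f\ge1/(1+2a)$. Keeping only the first two lines of (2),

$$\frac{Kf(\delta)}{f(\delta)}\ge1-\frac{2a\rho}{1+a\delta+2a\rho}+\frac{\rho(1+a\delta)}{(1+2a)(1+(1-\rho)\delta)} .$$

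Any constant lower bound for this ratio is a lower bound for $r$. The choice $a=1-\rho$ gives the second expression in (1). For $a=1/8$ the ratio is at least

$$1+\rho\left[\frac{8+\delta}{10(1+\delta)}-\frac2{8+\delta}\right]\ge1+\frac\rho{20}.$$

The last inequality is equivalent to $\delta^2-17\delta+80\ge0$, which always holds.

It remains to prove the pointwise bound. Extend functions of $\delta$ to even functions that vanish at 0. Insert the owner at time $x$ in a two-sided stationary queue, and let $D_i(x)$ be the departure time of customer $i$, the owner included. Then

$$Kg(x-y)=E\sum_ig\big(D_i(x)-D_i(y)\big).$$

So $K$ preserves subadditivity, and $g=K^mh$ is subadditive. For $\delta\le1$, average $g(\delta)\le g(x)+g(x+\delta)$ over $x\in(0,1)$. This gives $g(\delta)\le2e^2\nu g\le Cr^m$. Subadditivity extends the bound to all $\delta$. ∎

### 3.2 Extinction and survival

Call a child a *sprout* if it has type at least 2 and is not the owner of its parent node.

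At a node of type $\delta\ge1$, keep only the children that arrive in $(0,1/2)$ and have service time at least 2, together with all their descendants. We call this the *restricted tree*. By (2), **it does not depend on $\delta$**. All its descendants are born at time 2 or later.

**Proposition 2** *If $qr\le1$, the phantom tree is finite a.s. If $qr>1$, then:*

*(a) There is an integer $T_0$ such that the mean number of sprouts born by time $T_0$ in the restricted tree exceeds $8(T_0+1)$.*

*(b) The phantom tree is infinite with positive probability. A.s. on this event, for every large $k$ there is an integer $t\le k$ such that at least $k$ sprouts are born in $(t,t+1]$.*

**Proof:** Let $qr\le1$ and start from a finite type $\delta$. The mean generation sizes $z_m$ satisfy $z_{m+1}\le q'z_m+Cq^mK^mh(\delta)$ by (5). They are bounded by Proposition 1, so the generation sizes have a finite lower limit a.s.

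By Jensen's inequality, every individual is childless with probability at least $p^{\sup K1}>0$. A process that returns infinitely often to a bounded size must therefore die out. The phantom tree has only finitely many individuals of type $\infty$, so it is finite.

Now let $qr>1$. The first generation of the restricted tree has mean measure $qe^{-2}\beta(1/2)\nu$. An individual of type $\delta$ has on average at least $qe^{-2}\beta(\delta)\ge ch(\delta)$ sprouts among its children. Generation $m+2$ thus has at least $cq^m\nu K^mh$ sprouts on average, and this tends to infinity.

Choose a generation, an integer time $T_*$ and a cap such that the capped number of sprouts of that generation born by $T_*$ has mean at least 2. Each of these sprouts has its own independent restricted tree. Iterating gives a Galton–Watson process with bounded offspring and mean at least 2, whose generation $g$ is born by time $gT_*$. Taking $T_0=gT_*$ with $g$ large proves (a).

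This embedded process survives with positive probability. When it does, generation $g$ has at least $1.5^g$ members for all large $g$ [13]. These are born in $O(g)$ unit intervals, which gives the growth required in (b).

With positive probability the root has a child of finite positive type. Any such individual can have a sprout as a child, so the phantom tree is infinite with positive probability.

Finally, by (5), a family formed only of types below $\delta_0$ is finite. An infinite tree therefore has a type at least $\delta_0$ in infinitely many generations. Each such individual has probability at least $c$ of having a sprout whose embedded process survives. By Lévy's zero–one law, some sprout has this property a.s. on the event that the tree is infinite. ∎

## 4 The parallel systems

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-cn}$, uniformly in the position $t$ of the time window concerned. The statement "if $E$, then w.o.p. $E'$" means $P(E\setminus E')\le Ce^{-cn}$.

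For a counting process $A$ with compensator $\bar A$, in discrete or continuous time, the exponential supermartingales give

$$P\{A\ge x,\ \bar A\le x/4\}\le e^{-x/2},\qquad P\{A\le x/2,\ \bar A\ge x\}\le e^{-x/8}.\tag{7}$$

### 4.1 Each system separately

The following estimates are all that we use about the long-run behaviour of the network.

**Lemma 2** *Fix $\epsilon,\eta\in(0,1)$ and $T\ge1$. In each system the following hold w.o.p.*

*(a) Throughout $[t,t+T]$, the empirical distribution function of the workloads is uniformly within $\epsilon$ of $\Phi$. The empirical law of the queue lengths is within $\epsilon$ of the geometric law in total variation.*

*(b) The number of external and internal arrivals in each $(u,u']\subset[t,t+T]$ is within $\epsilon n$ of $n\rho(u'-u)$.*

*(c) Throughout $[t,t+2]$, the remaining work of the customers present, over their entire routes, is at most $C_0n$. Here $C_0$ depends only on $\rho$ and $q$.*

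*(d) At most $5\eta n$ services of length at most $\eta$ end in $(t,t+1]$.*

*(e) For a suitable integer $T_1=T_1(\epsilon)$, the customers present at both $t$ and $t+T_1$ have at most $\epsilon n$ unfinished tickets at time $t$.*

**Proof:** Adding a customer to the stationary state gives a law with density at most $1/\rho$ relative to it. The first service time of that customer also has a bounded density. So it suffices to treat the stationary network. There, at a fixed time, the stations together with the remaining tickets of their customers are i.i.d. All the sums below have summands with an exponential moment.

At the points of a time grid of small fixed mesh $\sigma$, (a) follows from the standard exponential bounds for empirical distributions. Between grid points, w.o.p. only $O(\sigma n)$ stations have an arrival or a departure, and the other workloads change by at most $\sigma$. This proves (a).

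The arrival intensity is $np\rho+qB(u)$, where $B(u)$ is the number of busy stations. By (a), $B(u)/n$ is as close to $\rho$ as we wish. Exponential concentration of a counting process about its compensator gives (b).

For (c), apply Cramér's bound to the remaining work at time $t$ and to the work of the customers who enter in $(t,t+2]$.

For (d), w.o.p. at most $4n$ services start in $[t-1,t+1]$. In order of their starts, their lengths are independent with law $\nu$. A binomial bound gives the claim.

For (e), first choose $m$ so that w.o.p. the customers with more than $m$ unfinished tickets at time $t$ have at most $\epsilon n/2$ such tickets in total. Next choose an integer $b$ so that w.o.p., at each time $t+ib$ with $0\le i<m$, the stations with workload above $b$ hold at most $\epsilon n/(2m^2)$ customers. A customer who is at none of these stations at these times completes a ticket in each period, until it leaves. Thus $T_1=mb$ works. ∎

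### 4.2 The beginning of the perturbation

**Lemma 3** *For fixed $T$, the two systems can be coupled with the phantom tree so that, with probability tending to 1, the displaced tickets and their times agree with those of the tree up to time $T$. In particular, $P\{\tau_n\le T\}\to P\{\tau_\infty\le T\}$.*

**Proof:** This is a local exploration of the kind used for fully connected networks [14]. Start following the station of the tagged customer. Whenever a customer with unequal departure times takes its next ticket, start following the station of that ticket. Reveal service times only at followed stations. All other stations agree in the two systems and evolve with exponential clocks. Stop at time $T$, or when the number of followed stations exceeds a fixed $N$.

A customer who leaves a followed station goes to a followed station with probability at most $N/n$. The number of these departures is tight, so with probability tending to 1 this never happens.

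A newly followed station is then uniform among the others. By Lemma 2(a) and memorylessness, the conditional law of its workload tends to $\Phi$ in total variation.

Customers from outside and from unfollowed stations reach each followed station simultaneously in both systems, with fresh marks. Their intensity is $p\rho+qB(u)/n+O(N/n)$, where $B$ refers to system 1. It is bounded and tends to $\rho$ in probability, uniformly on $[0,T]$. By thinning, these streams agree with independent Poisson processes of rate $\rho$ with probability tending to 1.

The exploration therefore agrees with the tree. Let $N\to\infty$, using that the tree has finitely many births by time $T$. In both models, the lifetime is at most $T$ exactly when no displaced ticket is outstanding at $T$. ∎

### 4.3 Recovery in an arbitrary environment

A ticket is *issued* at time $\min_sa^s_v$, and its *first departure* is at $\min_sd^s_v$. We reveal each mark when its ticket is issued. Given the past, the mark then has its original law, however much the two systems differ.

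The lag of a ticket need not be known when it is issued, so we use a lower bound that is known. Define

$$\ell_v=\begin{cases}|d_v^1-d_v^2|&\text{if $v$ has arrived in both systems by its first departure},\\ S_v&\text{otherwise.}\end{cases}$$

Then $\ell_v\le|d^1_v-d^2_v|$, and $\ell_v$ is determined at the first departure, before the flag of $v$ has any effect.

The next ticket of the same customer is called *$\eta$-late* if $\ell_v\ge\eta$. Its lag is then at least $\eta$. A *seed* is a 1-late ticket, and $X_t$ denotes the number of seeds issued in $(t,t+1]$. In the coupling of Lemma 3, sprouts are seeds.

Fix an integer $C_1\ge4C_0$. A *marker* is the first ticket of an external customer such that $S\in[1,2]$, the two workloads found on arrival differ by at least 1, and the smaller one is at most $C_1$. A marker with flag 1 is followed by a seed after a time between 1 and $C_1+2$.

**Lemma 4** *Fix $\alpha,\eta\in(0,1]$, and let $t\ge0$ be an integer.*

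*(a) There is $\alpha'>0$ with the following property. If at least $\alpha n$ $\eta$-late tickets are issued in $(t,t+1]$, then w.o.p. at least $\alpha'n$ markers of each flag are issued in $(t,t+2]$.*

*(b) For each integer $T'$ there are $\kappa'>0$ and $T_2$ with the following property. If at least $\alpha n$ tickets with $\ell_v\ge\eta$ have their first departure in $(t-T',t+T']$, then w.o.p. $X_u\ge\kappa'n$ for some integer $u\in(t,t+T_2]$.*

**Proof:** (a) We may assume $\alpha\le1/8$. Let $R_j$ be the work that has been issued to station $j$ but not yet performed, summed over the systems in which it is due. By Lemma 2(c), w.o.p. at least half of the stations have $R_j\le C_1$ at every time in the window.

Consider the first $\lceil\alpha n\rceil$ $\eta$-late tickets. Such a ticket sets a *trap* if it has $S\ge C_1+2$ and goes to a station that has $R_j\le C_1$ and no earlier trap. While the bound on the $R_j$ holds, this has conditional probability at least $e^{-C_1-2}/4$. By (7), w.o.p. at least $M=\lfloor cn\rfloor$ traps are set. Keep the first $M$.

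Put $\sigma=\min(\eta,1/40)$. A trap stays open for time $\sigma$, unless another ticket is issued to its station earlier. By Lemma 2(b), w.o.p. at most $4\sigma n$ tickets are issued in any interval of length $\sigma$ in the window. The number of traps closed early then has compensator at most $4\sigma M\le M/10$. By (7), w.o.p. at least $M/2$ traps stay open for the full time $\sigma$.

External tickets with $S\in[1,2]$ and a prescribed flag arrive at each station at a fixed positive rate. The number of them that hit an open trap thus has compensator at least $cM$. By (7), w.o.p. this number is at least $\alpha'n$.

Each of these tickets is a marker. In the system where the trap ticket arrived first, the workload is at least $C_1+1$. In the other system the trap ticket has not yet arrived, and the workload is at most $C_1$.

(b) Reveal flags only at first departures. By (7), w.o.p. at least $q\alpha n/2$ of the given tickets have flag 1. So some unit window contains a fixed multiple of $n$ $\eta$-late tickets.

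By (a) and the pigeonhole principle, a strictly later unit window, at most $C_1+3$ steps away, contains a fixed multiple of $n$ seeds. Seeds are 1-late, so we can repeat this step. After at most $T'+1$ repetitions the index of the window exceeds $t$. Only boundedly many windows are involved, and a union bound completes the proof. ∎

### 4.4 Doubling

The next estimate is the key step. Either the two systems are far apart at many stations, and Lemma 4 applies, or they are close at most stations, and the seeds multiply as in the tree.

**Proposition 3** *Let $qr>1$. There are $\kappa>0$ and $T_2$ such that, for all integers $t\ge0$ and $1\le k\le\kappa n$,*

$$P\Big\{X_t\ge k,\ \max_{t<u\le t+T_2}X_u<2k\Big\}\le Ce^{-ck}.\tag{8}$$

**Proof:** *Step 1: truncation.* A line of descent in the restricted tree depends on finitely many data. At each of its nodes these are:

- $W(0)$, $\delta$ and the owner's service time;
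- the points of $\Pi$, with their service times, up to one time unit after the later arrival of the customer who continues the line.

At the root we omit $\delta$. Call the line *$N$-regular* if it has at most $N$ nodes and, at each node, the following hold. There are at most $N$ such points, and all the data are at most $N$. All service times, and all gaps between the epochs $0$, $\delta$ and these points, are at least $1/N$.

A.s., each line is $N$-regular for all large $N$. Let $Y$ count the sprouts born by time $T_0$ whose lines are $N$-regular. By Proposition 2(a) and monotone convergence, we can fix $N$ with $EY\ge8(T_0+1)$.

We have $Y\le N_1:=(N+2)^{N+1}$. Fix an integer $T$ such that all events on an $N$-regular line occur within time $T-2$ of the root.

Let $\epsilon>0$ be small in terms of $N$, as specified below. Take $T_1=T_1(\epsilon)$ and $J=((t-T_1)^+,\,t+T+T_1]$. Then take $\eta\le\epsilon$ with $10\eta(T+2T_1)\le\epsilon$.

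If at least $\epsilon n$ tickets with $\ell_v\ge\eta$ have their first departure in $J$, Lemma 4(b) gives $\kappa'n$ seeds in a later window w.o.p. Put $\kappa=\min(\kappa'/2,\epsilon/N_1)$. Then (8) holds for this part of the event. From now on we work on the complementary part, and on the events of Lemma 2 for the windows concerned. Constants in $O(\cdot)$ do not depend on $\epsilon$, $T_1$ or $\eta$.

*Step 2: most stations are clean.* Call $v$ *shaky* if $\ell_v\ge\eta$ or $S_v\le\eta$. Include also the first ticket of the tagged customer. Call a ticket *suspect* if its predecessor on the route is shaky. This is known when the ticket is issued.

A ticket that is not shaky has $|d_v^1-d_v^2|<\eta$. Hence a ticket that is not suspect has lag less than $\eta$. By Lemma 2(d), there are $O(\epsilon n)$ shaky tickets with first departure in $J$, and so $O(\epsilon n)$ suspect tickets issued in $J$.

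An issued ticket is *alive* until it has finished, and *pending* until it has arrived, in every system that contains its customer. Consider the tickets alive at some time in $[t,t+T]$. By Lemma 2(e), only $O(\epsilon n)$ of them were issued by time $t-T_1$ or have their first departure after $J$. Thus only $O(\epsilon n)$ of them are shaky or suspect.

A pending ticket is suspect or was issued within the last $\eta$ time units. By Lemma 2(b), there are $O(\epsilon n)$ pending tickets at every time in $[t,t+T]$.

Call a station *clean* if it has no pending ticket and its two workloads differ by at most $\eta$. A station with no pending ticket and no shaky alive ticket is clean, because each workload is determined by the last departure time of the tickets that have arrived. We conclude that, throughout $[t,t+T]$:

- all but $O(\epsilon n)$ stations are clean;
- the number of tickets issued in $(t,t+u]$ is $n\rho u+O(\epsilon n)$.

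For the second statement, this number differs from the number of arrivals in system 1 only through tickets pending at the two endpoints.

*Step 3: independent trees.* The evolution after $t$ is determined by the history, the external arrival times, and the marks in order of issue. We supply the marks on an auxiliary time axis. Each station emits marks in a Poisson process of rate $\rho$, and the $m$-th mark emitted goes to the $m$-th ticket issued after $t$. By Step 2, w.o.p. the real time of issue is $t$ plus the auxiliary time, up to $O(\epsilon)$, for all tickets issued by $t+T$.

Take $k$ independent families of node data $(U_x,S_x,\chi_x,\Pi_x)$, where $U_x$ is uniform and $W_x(0)=\Phi^{-1}(U_x)$. In each family the labels $x$ are words of length at most $N$ over $\{0,\dots,N\}$. The digit 0 stands for the owner, and the digit $i\ge1$ for the $i$-th point of $\Pi_x$. These families define independent copies $Y_1,\dots,Y_k$ of $Y$.

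We now build the supply of marks from these data. Give the root labels to the first $k$ seeds issued in $(t,t+1]$. When a ticket with label $x$ is due to receive a mark, proceed as follows.

- If the mark was emitted by an *unwatched* station, replace it. Order the $n'$ unwatched stations by their current workloads in system 1. Use the station of rank $\lceil n'U_x\rceil$, with service time $S_x$ and flag $\chi_x$. This station is from now on *watched* by $x$, and its emissions are given by $\Pi_x$.
- If the mark was emitted by a watched station, keep it.

At a station watched by $x$, number the opening ticket 0 and the next $N$ tickets $1,\dots,N$. The successor on the route of ticket $i$ gets the label $xi$, provided that it is issued after $t+1$ and the length of the word permits.

Labels are known before the marks are drawn. In both cases above, the mark has the correct conditional law. Each $\Pi_x$ is unused until its station is first watched. Hence the supply is still a marked Poisson process of the correct law, and so the network has the correct law. At most $N_1k\le\epsilon n$ stations are ever watched.

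*Step 4: few trees are spoiled.* Say that tree $i$ is *spoiled* if, by time $t+T$, either of the following occurs:

- one of its labelled tickets goes to a station that is already watched or is not clean;
- a suspect ticket goes to a station that the tree already watches.

Each ticket spoils at most two trees. There are at most $N_1k$ labelled tickets, and each has conditional probability $O(\epsilon)$ of causing the first event. There are $O(\epsilon n)$ suspect tickets, and each has conditional probability at most $N_1k/n$ of causing the second.

The number of spoiling tickets thus has compensator $O(\epsilon N_1k)$. For small $\epsilon$ this is at most $k/(8N_1)$. By (7), outside an event of probability $e^{-k/(4N_1)}$, at most $k/N_1$ trees are spoiled.

*Step 5: regular lines are reproduced.* Follow an $N$-regular line in an unspoiled tree. When one of its stations is first watched, that station has no pending ticket. By Lemma 2(a), its two workloads are $W_x(0)+O(\epsilon)$, since $\Phi^{-1}$ is Lipschitz on compact subsets of $[0,1)$.

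Apart from the second copy of the owner, the subsequent arrivals are not suspect and carry the marks of $\Pi_x$. In both systems they occur within $O(\epsilon)$ of the times prescribed by $\Pi_x$, measured from the opening. At the root, the second copy of the owner comes at least one time unit late, so it does not affect the restricted tree.

For small $\epsilon$, the gaps $1/N$ ensure that the order of arrivals is the same as in the tree. For a fixed order, FIFO departure times are 1-Lipschitz, in the maximum norm, in the arrival times and the initial workload. By induction over the at most $N$ nodes, all lags and birth times on the line are reproduced up to $O(\epsilon)$. All its tickets after the root are issued after $t+1$, so they do receive their labels.

The last customer of the line arrives in both systems within $\eta<1/N$, and hence before its first departure. Its departure times differ by at least $2-O(\epsilon)\ge1$. Its next ticket is therefore a seed issued in $(t+1,t+T_0+2]$. Distinct lines give distinct seeds.

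By Hoeffding's inequality, $\sum_iY_i\ge4(T_0+1)k$ outside an event of probability $e^{-ck}$. The spoiled trees account for at most $k$ of this sum. At least $2(T_0+1)k$ seeds remain, in $T_0+1$ unit windows, so one window contains at least $2k$. Taking $T_2\ge T_0+1$ proves (8). ∎

### 4.5 The lifetime

**Proof of Theorem 1, except (ii):** Proposition 1 gives (1). Lemma 3 gives the convergence of $\tau_n$, and Proposition 2 gives the criterion for $\zeta>0$.

Let $qr>1$. By Proposition 2(b) and Lemma 3,

$$\liminf_{k_0\to\infty}\ \liminf_{n\to\infty}P\{X_t\ge k_0\text{ for some integer }t\le k_0\}\ge\zeta .$$

Put $k_i=\min(2^ik_0,\lfloor\kappa n\rfloor)$. Apply (8) successively with $k=k_0,k_1,\dots$. Each step advances time by at least 1 and at most $T_2$, so step $i$ starts at an integer time at most $k_0+iT_2$. The probability that one of the first $e^{c'n}$ steps fails is at most

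$$\sum_{i\le e^{c'n}}(k_0+iT_2+1)\,Ce^{-ck_i}.$$

For a small fixed $c'$, this tends to 0 as $n\to\infty$ and then $k_0\to\infty$. The level $\lfloor\kappa n\rfloor$ is reached after $O(\log n)$ steps. From then until time $e^{c'n}$, windows with at least $\lfloor\kappa n\rfloor$ seeds recur at distances at most $T_2$.

This gives the lower bound $\zeta$ for both probabilities in (i). Each of the two events implies $\tau_n>T$ for every fixed $T$ and large $n$, so Lemma 3 gives the matching upper bound. ∎

## 5 Consequences for the estimators

A long life does not by itself imply a large variance, because the displacements could cancel in $\Delta_H$. To rule this out we find many independent changes of the input that alter $\Delta_H$ but do not move any other customer.

**Proof of Theorem 1(ii):** Fix a small $\sigma<1/2$ and divide time into slots of length $\sigma$. A *cell* is a station together with a slot contained in $(0,H]$. Call an external customer *brief* if its first flag is 0. Brief customers arrive at each station at rate $p^2\rho$, independently in different cells and independently of all other customers.

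A cell is *free* if it contains a brief customer, the first of these has service time greater than $\sigma$, and no other kind of ticket arrives in the cell in either system. Its *summary* consists of the first arrival time and the total work $x$ of its brief customers.

Replace the contents of a free cell by any other brief customers with the same summary and with first service time greater than $\sigma$. The server is busy from the first arrival to the end of the slot, and the workload at the end of the slot is unchanged in both systems. So no other ticket moves, and the set of free cells stays the same.

Let $\mathcal A$ be generated by the set of free cells, their summaries, and all the input outside them. By the invariance just shown, the event that the free cells form a given set depends on those cells only through their summaries and the conditions on their first service times. Given $\mathcal A$, their contents are therefore independent, with the laws obtained by this conditioning.

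All brief customers of a free cell $e$ have the same difference $w_e$ between their two waiting times, and $w_e$ is $\mathcal A$-measurable. If $N_e$ is their number, then

$$\operatorname{Var}(\Delta_H\mid\mathcal A)=\sum_{e\text{ free}}w_e^2\operatorname{Var}(N_e\mid\mathcal A).\tag{9}$$

Let $b$ be the time from the first arrival to the end of the slot. The Poisson and gamma densities give

$$P\{N_e=m+1\mid\mathcal A\}\ \propto\ \frac{\big(p^2\rho\,b\,(x-\sigma)\big)^m}{(m!)^2},\qquad m\ge0 .$$

Thus a free cell with $b\ge\sigma^2$, $x\in[1,2]$ and $|w_e|\ge1$ contributes at least a constant $c(\sigma)>0$ to (9). Call such a cell *useful*.

Apply Lemma 4(a) to the windows found in Section 4.5. After adjusting the constants, for $C\log n\le H\le e^{cn}$ there are, with probability at least $\zeta/2$, at least $c_1nH$ markers with flag 0 in $(0,H-1]$. The constant $c_1$ does not depend on $\sigma$.

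Each such marker gives a useful cell, unless it arrives in the last $\sigma^2$ of its slot or shares its cell with another arrival in one of the systems. In the stationary network, the arrival intensity at a station is at most $p\rho+q\le1$. By the density bound in the proof of Lemma 2, the mean number of exceptions is at most $C\sigma nH$.

Choose $\sigma$ small. By Markov's inequality, there are at least $c_1nH/2$ useful cells with probability at least $\zeta/4$. Taking expectations in (9) proves (ii). ∎

We now return to the randomized decisions of [1]. Suppose that a customer's first service has law $G_k$ with probability $\theta_k\in(0,1)$, and that $\sum_k\theta_kG_k=\nu$ at the nominal parameter. A Swapping Phantom replaces a service of law $G_k$ by one of law $\tilde G_k=\sum_{l\ne k}\theta_lG_l/(1-\theta_k)$. Both laws have bounded densities with respect to $\nu$.

Definition 1 thus covers the Disappearing Phantoms and the Swapping Phantoms with independent streams. It also covers swapping with common random numbers when $G_k\ne\tilde G_k$.

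Run the stationary network and create a phantom for each customer who receives decision $k$. With a time horizon in place of a fixed number of customers, the estimator of [1] is

$$\hat G_k(H)=\frac1{\Lambda H}\sum_j\big[\varphi_H(0)-\varphi_H(j)\big].$$

The sum runs over these customers in $(0,H]$. Here $\varphi_H(0)$ and $\varphi_H(j)$ are the totals in the nominal system and in the $j$-th phantom system.

**Proposition 4** *Let $q\,r(\rho)>1$. There are $c,C>0$ such that the following hold for large $n$.*

*(a) For any of these versions and any $H\le e^{cn}$, the mean number of phantoms still alive at time $H$ is at least a fraction $\zeta/2$ of the mean number created.*

*(b) For the Swapping Phantoms with independent streams,*

$$\operatorname{Var}\hat G_k(H)\ge c\qquad\text{whenever }C\log n\le H\le e^{cn}.$$

*If instead $q\,r(\rho)\le1$, the fraction in (a) tends to 0 as $n,H\to\infty$.*

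**Proof:** By the Palm formula for Poisson arrivals, the fraction in (a) is $H^{-1}\int_0^HP\{\tau_n>u\}\,du$. Theorem 1 gives (a) and the last assertion.

For (b), the terms of $\hat G_k(H)$ are independent given the nominal trajectory. The conditional variance of a term is half the conditional mean square difference between two independent versions of that phantom. These two versions form a pair as in Definition 1, with $S^1$ and $S^2$ independent of law $\tilde G_k$. The Palm formula and Theorem 1(ii), applied to this pair, give

$$\operatorname{Var}\hat G_k(H)\ge\frac{\theta_k\Lambda}{2(\Lambda H)^2}\int_{H/2}^HE\Delta_u^2\,du\ge\frac{c\,\theta_k\,n}{\Lambda}.$$

Since $\Lambda=np\rho$, this is a positive constant. ∎

Above the threshold, then, discarding dead phantoms as in [1] saves at most a constant factor in their mean number. With independent streams, even an exponential number of phantoms does not average out the noise.

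The cause is the replay of customers. If service completions and routing are attached to the stations by common exponential clocks, an extra customer remains a single discrepancy until it leaves. That coupling uses the exponential model, which the Disappearing Phantoms were designed not to need.

Our results are for symmetric networks with exponential nominal service times. We have characterized and bounded $r(\rho)$, but have no closed form for it. At and below the threshold we have proved that the lifetime is bounded in probability, and we make no claim about its moments.
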